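# Contrastive Learning with Sparse Images: Invariance without Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the optimal contrastive representation depend on the images only through their power spectrum? For cyclic crops plus noise, Torralba and Weiss found that the best one-layer CNN with a squaring nonlinearity has sinusoidal filters and performs partial whitening. We show that heavy tails change the answer. If some filter response has heavier than exponential tails, the same CNN with a ReLU becomes arbitrarily close to invariant to the noise on large images, even when denoising is impossible. For convolutional sparse coding models with tail exponent $\beta<1$, we compute the optimal loss over all encoders with a bounded fourth moment, including its leading constant. It is approached by a one-layer CNN whose filter is a template of the model. Every asymptotically optimal encoder retains only a few extreme coefficients of the image, and its frequency sensitivity follows the spectrum of the template instead of inverting it. Squaring networks, and networks of any depth built on a limited number of sinusoids, remain bounded away from invariance. For $\beta\ge1$, so does every encoder.

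---

Contrastive learning (CL) seeks a representation in which two augmented views of an image are close and different images are spread out. Torralba and Weiss (2026) analyzed it for a CNN made of one convolution, a pointwise nonlinearity, global average pooling and a linear layer. With a squaring nonlinearity, and cyclic crops plus noise as the augmentation, they obtain sinusoidal filters whose frequencies and weights are determined by the expected power spectrum.

Two features of that analysis motivate this paper. The first concerns the images. The analysis uses stationarity and the power spectrum, but natural images have a third well-known property: their filter responses are *sparse*. These responses are commonly fitted by densities proportional to $e^{-|s|^\beta}$ with $\beta<1$ (Mallat, 1989; Simoncelli & Adelson, 1996). A Fourier coefficient averages over the whole image, so the central limit theorem hides this property from it.

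The second concerns the nonlinearity. For augmentations that allow exact invariance, Torralba and Weiss show that squaring and ReLU are equally good. With noise they analyze squaring only, and remark that complete invariance would require perfect denoising.

What, then, is the best that a ReLU network, or any other encoder, can do against noise when the images are sparse? We show that:

- A one-layer ReLU CNN can come arbitrarily close to invariance on large images, with a white and asymptotically Gaussian output. In sparse coding models this is possible exactly when $\beta<1$.
- For $\beta<1$, images with $n$ pixels and noise variance $\sigma^2$, the optimal alignment loss is asymptotic to
$$\lambda_n=\frac{\sigma^2\beta^2}{2\|a\|^2}\,(\log n)^{2-2/\beta},\tag{1}$$
where $a$ is the strongest of the heaviest-tailed templates. It is approached by a CNN whose only filter is $a$.
- Every asymptotically optimal encoder measures the rare, very high contrast occurrences of these templates and discards the rest of the image.

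Several earlier results are related. Wen and Li (2021) proved that CL with random masks learns the atoms of an orthonormal dictionary from bounded sparse codes. They analyze the training of a particular network, and tails play no role. Klindt et al. (2026) analyze optimal encoders for Gaussian latent variables using Hermite expansions. Klartag and Ordentlich (2024) bound the maximal correlation across a Gaussian channel by the Poincaré constant of the source, and Polyanskiy and Wu (2016) showed that finite variance alone gives no such bound.

The closest mathematical result is due to Barthe, Cattiaux and Roberto (2005). They found the order $(\log n)^{2/\beta-2}$ in the weak Poincaré inequality for $n$ independent variables. Applied to images, their inequality has an unspecified constant and depends on the peak of the power spectrum. Our main technical step replaces that peak by the energy of a single template, with the sharp constant. This is what identifies the optimal features.

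## 1. Contrastive Losses and Sensitivity to Noise

An image $x$ has $n=N^2$ pixels and periodic boundary conditions. A *view* is $u=\tau(x+\sigma z)$, where $\tau$ is a uniformly random cyclic shift and $z$ is standard white Gaussian noise. Let $u,u'$ be conditionally independent views of $x$. An *encoder* is any measurable map $y:\mathbb R^n\to\mathbb R^K$, and its alignment loss is
$$\mathcal A(y)=\mathbb E\|y(u)-y(u')\|^2 .$$
Moments of $y$ refer to $y(u)$, and the variance of a vector is the trace of its covariance. In all limits $n\to\infty$, while $K$, $\sigma>0$ and the image model stay fixed.

The loss introduced by Torralba and Weiss, at inverse temperature $t$ and with $\epsilon=1/(2t)$, is
$$L_{\rm GUPA}=t\mathcal A(y)-\tfrac12\log\det(\Sigma_y+\epsilon I)-\tfrac12\operatorname{Tr}\big(\Sigma_y(\Sigma_y+\epsilon I)^{-1}\big),$$
where the covariance $\Sigma_y$ has trace one. The last two terms are a sum of strictly convex functions of the eigenvalues, so they are smallest when $y$ is *white*, that is, $\Sigma_y=I/K$. Subtracting this smallest value gives the excess loss $\Delta_{\rm GUPA}$. Thus $\Delta_{\rm GUPA}\ge t\mathcal A$, with equality for white encoders.

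We call an encoder *admissible* if
$$\mathbb Ey=0,\qquad \mathbb E\|y\|^2=1,\qquad \mathbb E\|y\|^4\le4 .$$
The last condition excludes encoders that obtain their variance from a vanishing fraction of the images. Gaussian embeddings, for which $L_{\rm GUPA}$ was derived, have fourth moment at most $3$.

We also treat InfoNCE itself, for encoders with values on the unit sphere. Up to a constant, its infinite-batch limit is $t\mathcal A(y)+H(\mu)$ (Wang & Isola, 2020), where $\mu$ is the law of $y$ and
$$H(\mu)=\int\log\Big(\int e^{-t\|v-v'\|^2}d\mu(v')\Big)d\mu(v).$$
The uniform law minimizes $H$. Subtracting this minimum gives the excess loss $\Delta_{\rm NCE}$.

All our lower bounds use the *averaged encoder* $F(x)=\mathbb E[y(u)\mid x]$ and its $n\times K$ gradient, measured in the Frobenius norm.

**Lemma 1.1.** *If $\mathbb E\|y\|^2<\infty$, then $F$ is smooth and*
$$\operatorname{Var}F=\operatorname{Var}y-\tfrac12\mathcal A,\qquad 2\sigma^2\,\mathbb E\|\nabla F\|^2\le\mathcal A,\qquad \sigma^4\,\mathbb E\|\nabla F\|^4\le\mathbb E\|y\|^4 .$$

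*Proof.* Conditional independence gives $\mathcal A=2\,\mathbb E\operatorname{Var}(y\mid x)$, and hence the identity. The function $F$ is a Gaussian convolution, and differentiating the density gives $\nabla F=\sigma^{-1}\mathbb E[z(y-F)^T\mid x]$. The coordinates of $z$ are orthonormal, so Bessel's inequality gives $\sigma^2\|\nabla F\|^2\le\operatorname{Var}(y\mid x)$. Both inequalities follow. ∎

## 2. Sparse Image Statistics

We call an image model *local* if $x[p]=\Phi\big((\omega_{p+v})_{v\in\Lambda}\big)$ for a fixed function $\Phi$, a finite window $\Lambda$ and i.i.d. random elements $\omega_p$. Local models are stationary, and they may involve occlusion.

For exact results we use a convolutional version of sparse coding (Olshausen & Field, 1996). Fix finitely many nonzero, finitely supported *templates*, no two of them equal up to shift and sign. Give each template a positive exponent. An index $i$ is a pair consisting of a template and a position. We write $a_i$ for the shifted template and $\beta_i$ for its exponent. The image is
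$$x=\sum_i s_ia_i=As,\qquad s_i\text{ independent with density }f_i(s)\propto e^{-|s|^{\beta_i}}.\tag{2}$$
The templates may overlap and form an overcomplete dictionary. Exponent $2$ gives a Gaussian background. The operator norm $\|A\|$ is bounded uniformly in $n$.

Let $\beta=\min_i\beta_i$. Among the templates with exponent $\beta$, those of largest norm are *dominant*, and $a$ denotes one of them. By rescaling the templates, we can change the exponents without changing the expected power spectrum $g$.

The effect of the tails is captured by the weights
$$w_i=4\,m_i(|s_i|)^2,\qquad m_i(r)=\frac{\int_r^\infty f_i}{f_i(r)}=\int_0^\infty e^{\,r^{\beta_i}-(r+v)^{\beta_i}}dv .$$
For $\beta_i\ge1$, the function $m_i$ is nonincreasing. For $\beta_i<1$ it is increasing, and $m_i(r)\sim r^{1-\beta_i}/\beta_i$ by l'Hôpital's rule. A classical Hardy inequality (Lemma A.1) and the Efron–Stein inequality give
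$$\operatorname{Var}F\le\sum_i\mathbb E\,w_i\|a_i^T\nabla F\|^2 .\tag{3}$$

For light tails, it follows that the power spectrum limits every encoder. This is an instance of the bound of Klartag and Ordentlich.

**Theorem 2.1.** *In model (2) with $\beta\ge1$, every encoder of unit variance satisfies*
$$\mathcal A\ge\frac{2\sigma^2}{\sigma^2+12\,g_{\max}},$$
*where $g_{\max}$ is the peak of the power spectrum, i.e. the largest eigenvalue of $\operatorname{Cov}x$.*

*Proof.* A density bounded by $f_i(0)$ has variance at least $1/(12f_i(0)^2)$. Hence $w_i\le f_i(0)^{-2}\le12\operatorname{Var}s_i$, and (3) gives $\operatorname{Var}F\le12g_{\max}\mathbb E\|\nabla F\|^2$. Now apply Lemma 1.1. ∎

The quantity $m_i(r)$ is the scale on which a coefficient varies, given that it exceeds $r$. For heavy tails this scale grows with $r$, while the noise stays fixed. We now show that a ReLU with a high threshold can exploit this.

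## 3. Optimal Representations for Sparse Images

By a *ReLU CNN* we mean the one-layer architecture of Torralba and Weiss, with circular convolutions and with biases in both layers:
$$y(u)=W^T\phi(u)+b_0,\qquad \phi_c(u)=\frac1n\sum_p\operatorname{ReLU}\big(\langle\tau_ph_c,u\rangle-b_c\big).$$
Here $\tau_p$ is the shift by $p$. The output is invariant to cyclic shifts, so only the noise contributes to its alignment loss.

**Theorem 3.1.** *Consider a local image model in which some finitely supported filter $h$ has a response $r=\langle h,x\rangle$ with $\mathbb Ee^{\theta r}=\infty$ for every $\theta>0$. Let $\eta>0$. For all large $n$ there is an admissible, white ReLU CNN with $2K$ channels and $\mathcal A\le\eta$. Its filters all equal $h$, its first-layer biases do not depend on $n$, and its output is asymptotically Gaussian.*

*Proof.* Fix $\theta\in(0,1]$. The constants $C$ below do not depend on $\theta$ or on the thresholds.

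The function $M\mapsto e^{\theta M}\Pr(r\ge M)$ is upper semicontinuous and vanishes at $-\infty$. It is unbounded, since otherwise $\mathbb Ee^{\theta r/2}$ would be finite. Maximizing it over half-lines $(-\infty,B]$ gives arbitrarily large thresholds $M$ such that $q=\Pr(r\ge M)>0$ and
$$\Pr(r\ge M-v)\le e^{\theta v}q\qquad\text{for all }v\ge0.\tag{4}$$

Let $\varphi$ be the ramp that rises from $0$ at $M-1/\theta$ to $1$ at $M$. It is a linear combination of two ReLUs. Let $\xi,\xi'$ be the responses of $h$ to the two noises. They are Gaussian and independent of $r$. Conditioning on them and using (4) gives
$$q/2\le\mathbb E\varphi(r+\xi)^2\le\mathbb E\varphi(r+\xi)\le Cq,$$
$$\mathbb E\big(\varphi(r+\xi)-\varphi(r+\xi')\big)^2\le\theta^2q\,\mathbb E\big[(\xi-\xi')^2e^{1+|\xi|+|\xi'|}\big]\le C\theta^2q .$$

Take $K$ such thresholds, and put $V_k(u)=(nq_k)^{-1/2}\sum_p\varphi_k(\langle\tau_ph,u\rangle)$. Each summand lies in $[0,1]$ and is independent of all but a bounded number of the others. Therefore
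$$\operatorname{Var}V_k\ge\tfrac12-Cq_k,\qquad|\operatorname{Cov}(V_k,V_l)|\le C\sqrt{q_l/q_k},\qquad\mathbb E\big(V_k(u)-V_k(u')\big)^2\le C\theta^2 .$$
Choose $q_1$ and the ratios $q_{k+1}/q_k$ so small that $\operatorname{Cov}V\succeq I/4$. Then $y=(K\operatorname{Cov}V)^{-1/2}(V-\mathbb EV)$ is white and has $\mathcal A\le4C\theta^2$, which is at most $\eta$ for small $\theta$. Lemma B.1, with $q=1$, shows that $y$ is asymptotically Gaussian and that $\mathbb E\|y\|^4\to1+2/K$. ∎

This invariance does not come from denoising. In model (2), even if the shift and all other coefficients were revealed, $s_i$ would be observed through Gaussian noise of variance $\sigma^2/\|a_i\|^2$. Every denoiser therefore has a mean squared error per pixel that is bounded away from zero.

Theorem 3.1 allows many filters. Our main result identifies a best one and shows that no other architecture improves on it.

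**Theorem 3.2.** *In model (2) with $\beta<1$, let $\lambda_n$ be given by (1).*

*(a) The optimum over all admissible encoders is*
$$\inf_y\Delta_{\rm GUPA}(y)=(1+o(1))\,t\lambda_n .$$

*(b) For every $\eta>0$ and all large $n$, there is an admissible, white ReLU CNN with $\mathcal A\le(1+\eta+o(1))\lambda_n$. All its filters equal $a/\|a\|^2$, its number of channels depends only on $K$ and $\eta$, and its output is asymptotically Gaussian.*

*(c) For $K\ge3$, the optimum over all encoders with values on the unit sphere satisfies*
$$(1-o(1))\,t\lambda_n\le\inf_y\Delta_{\rm NCE}(y)\le\Big(\frac{K-1}{K-2}+o(1)\Big)t\lambda_n .$$
*The upper bound is approached by normalizing the outputs of the networks in (b).*

*Proof outline.* A very large response of the matched filter almost always comes from a single coefficient. Above a threshold $M$, and in units of $m_i(M)$, that coefficient is approximately exponential. The exponential law has Poincaré constant $4$, which piecewise linear functions approach. We take $M^\beta$ just below $\log n$, so that each image still has many responses above the threshold. This gives (b).

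For the lower bound, (3) is too weak because overlapping templates can add up. We instead reveal the coefficients one at a time. A coefficient that has not yet been revealed is unlikely to be large. So we need only count large coefficients that overlap no later large coefficient, and their templates are orthogonal. The full proof is in Appendices A–D. ∎

For the dimension $K=32$ used in the experiments of Torralba and Weiss, the two bounds in (c) differ by a factor of $31/30$.

The sparse component in Theorem 3.2 may be arbitrarily faint relative to the Gaussian background. On large enough images it still determines the optimum. Neither squaring nor sinusoids can exploit it in this way.

**Theorem 3.3.** *In model (2) with $\beta<1$, there is $c>0$ such that, for all large $n$, every admissible encoder of either of the following kinds has $\mathcal A\ge c$:*

- *a polynomial of degree at most two, such as a one-layer squaring CNN with any number of filters of any size;*
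- *an arbitrary function of a fixed set of at most $n/(\log n)^{2/\beta-1}$ Fourier coefficients.*

*Proof outline.* For these encoders the gradient cannot concentrate where the weights $w_i$ are large, so the weights in (3) can be replaced by a constant. The full proof is in Appendix E. ∎

### 3.1. What Every Optimal Representation Measures

Different weights can compute the same function, so we state uniqueness in terms of the function. Fix $\delta\in(0,1/2)$. Call an index $i$ *extreme* if its template is dominant and $|s_i|^\beta>(1-\delta)\log n$. Let $X$ be the set of extreme indices. Its expected size is $n^{\delta+o(1)}$.

**Theorem 3.4.** *In model (2) with $\beta<1$, take any sequence of admissible encoders with $\Delta_{\rm GUPA}\le(1+o(1))t\lambda_n$. For every $\delta\in(0,1/2)$:*

*(a) The representation is asymptotically a function of the extreme coefficients:*
$$\mathbb E\big\|y-\mathbb E[y\mid X,(s_i)_{i\in X}]\big\|^2\to0 .$$

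*(b) Its gradient consists of the corresponding templates. If $P_X$ is the orthogonal projection onto the span of $\{a_i:i\in X\}$, then*
$$\mathbb E\|P_X\nabla F\|^2\big/\,\mathbb E\|\nabla F\|^2\to1 .$$

*(c) If there is only one dominant template, the expected power spectrum of $\nabla F$ converges weakly to the power spectrum of $a$, when both are normalized to have total mass one.*

*Proof outline.* An optimal encoder must nearly attain equality in the lower bound, which forces (b). Extreme indices are far apart, which gives (c). For (a), we apply the lower bound with the coefficients revealed in both orders, and then once more conditionally on the extreme coefficients. The full proof is in Appendix F. ∎

For images made from a single template, the limit in (c) is proportional to $g$. The optimal encoder is then most sensitive at the frequencies where the images have the most power. Partial whitening has the opposite dependence within the band that it retains.

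## 4. Limitations and Extensions

Our results are asymptotic, and the rate is logarithmic. The image size at which templates overtake sinusoids may be very large, especially with a strong Gaussian background. We ran no experiments and do not analyze gradient descent, so there is no conflict with the sinusoids that Torralba and Weiss observe in trained networks.

Our models have a bounded range of dependence. They exclude exactly scale-invariant images, for which the peak of the power spectrum grows with $n$. We also treat only cyclic crops plus noise. Contrast jitter perturbs a large coefficient in proportion to its size, so it may suppress the features found here.

For InfoNCE, the leading constant is determined only up to the factor $(K-1)/(K-2)$. Theorem 3.4 is proved for $L_{\rm GUPA}$ only.

## 5. Conclusion

We asked whether the power spectrum determines the optimal contrastive representation. It does not. Two stationary models with the same spectrum can lie on opposite sides of a transition at the Laplace distribution. On one side, noise imposes a positive alignment loss on every encoder. On the other, a one-layer ReLU CNN drives that loss to zero at the optimal rate by thresholding a matched filter.

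For sparse images, the optimal representation thus picks out a template of the generative model, as sparse coding does. It also spends all of its dimensions on the rare strong occurrences of the dominant templates. An embedding can be white, nearly Gaussian and nearly invariant while ignoring almost all of the image.

# Appendix

## A. A Sharp Variance Inequality for Sparse Images

We begin with a classical weighted inequality. See Cattiaux et al. (2008) for inequalities of this type.

**Lemma A.1.** *For every locally absolutely continuous $\varphi$,*
$$\operatorname{Var}\varphi(s_i)\le\mathbb E\,w_i\,\varphi'(s_i)^2 .$$
*The same holds when $s_i$ is conditioned to lie in an interval $[-R,R]$.*

*Proof.* We may assume $\varphi(0)=0$. Put $Q(r)=\int_r^Rf_i$, so that $Q\le m_if_i$ on $[0,R]$. Integration by parts and Cauchy–Schwarz give
$$\int_0^R\varphi^2f_i=2\int_0^R\varphi\varphi'Q\le2\Big(\int_0^R\varphi^2f_i\Big)^{1/2}\Big(\int_0^R\varphi'^2m_i^2f_i\Big)^{1/2}.$$
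Hence $\int_0^R\varphi^2f_i\le4\int_0^R\varphi'^2m_i^2f_i$. Add the same bound on $[-R,0]$. For the unconditioned law, let $R\to\infty$. ∎

From now on $\beta<1$. Put
$$\bar w=4\beta^{-2}(\log n)^{2/\beta-2},\qquad\Gamma=\bar w\|a\|^2=2\sigma^2/\lambda_n,\qquad\hat a_i=a_i/\|a_i\| .$$
The variables $e_i=|s_i|^{\beta_i}$ have Gamma distributions with rate one, and $w_i\le C(1+e_i)^C$. So every fixed moment of $\max_iw_i$ is bounded by a power of $\log n$.

Call an event $B$ *negligible* if its probability decays faster than every power of $1/\log n$. If $\mathbb E\|y\|^4\le4$, then Hölder's inequality and Lemma 1.1 give, uniformly in $y$,
$$\mathbb E\big[(\Gamma+\max_iw_i)\|\nabla F\|^2\,1_B\big]=o(1).\tag{5}$$
Let $\Omega$ be the event that $e_i\le\log n+\sqrt{\log n}$ for all $i$. Its complement has probability at most $(\log n)^Ce^{-\sqrt{\log n}}$, so it is negligible.

Call $i$ *large* if $e_i>\sqrt{\log n}$. Call two distinct indices *neighbors* if the supports of their templates intersect. Each index has at most $D$ neighbors, where $D$ does not depend on $n$. Fix $\delta\in(0,1/2)$, and recall the set $X$ of extreme indices from Section 3.1.

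**Lemma A.2.** *Let $X_0$ be either $\emptyset$ or $X$, and let $\mathcal G$ be the $\sigma$-field generated by $X_0$ and $(s_i)_{i\in X_0}$. Fix an ordering of the indices. Let $S$ be the set of large $i\notin X_0$ that have no later large neighbor outside $X_0$.*

*Then the vectors $\hat a_i$, $i\in S$, are orthonormal. Moreover, there is a constant $\gamma<1$ such that, uniformly over encoders with $\mathbb E\|y\|^4\le4$,*
$$\mathbb E\operatorname{Var}(F\mid\mathcal G)\le\Gamma\,\mathbb E\sum_{i\in S}\gamma_i\|\hat a_i^T\nabla F\|^2+o(\Gamma)\,\mathbb E\|\nabla F\|^2+o(1),$$
*where $\gamma_i=1$ for $i\in X$ and $\gamma_i=\gamma$ otherwise.*

*Proof.* If two members of $S$ were neighbors, the earlier one would violate the definition of $S$. So their templates have disjoint supports.

Given $\mathcal G$, the coefficients outside $X_0$ are independent. Each has either its original law or that law conditioned on a symmetric interval. Each is large with conditional probability at most $\pi_n=\max_i\Pr(e_i>\sqrt{\log n})$, which tends to zero.

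Let $\mathbb E_i$ denote expectation given $\mathcal G$ and all coefficients up to and including $i$. Write $\partial_iF=a_i^T\nabla F$. Decompose $F-\mathbb E[F\mid\mathcal G]$ into orthogonal martingale differences, and apply Lemma A.1 to each coordinate of $\mathbb E_iF$ as a function of $s_i$. By Fubini's theorem this function is absolutely continuous with derivative $\mathbb E_i\partial_iF$. Thus
$$\mathbb E\operatorname{Var}(F\mid\mathcal G)\le\mathbb E\sum_{i\notin X_0}w_i\|\mathbb E_i\partial_iF\|^2 .$$

Let $B_i$ be the event that $i$ has a later large neighbor outside $X_0$. Put $\kappa=\sqrt{D\pi_n}$, so that $\mathbb E_i1_{B_i}\le\kappa^2$. By Cauchy–Schwarz,
$$\|\mathbb E_i\partial_iF\|\le\big(\mathbb E_i[1_{B_i^c}\|\partial_iF\|^2]\big)^{1/2}+\kappa\big(\mathbb E_i\|\partial_iF\|^2\big)^{1/2}.$$
Once $\kappa\le1$, the square of the right side is at most $\mathbb E_i[(1_{B_i^c}+3\kappa)\|\partial_iF\|^2]$. Since $w_i$ depends only on $s_i$, we obtain
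$$\mathbb E\operatorname{Var}(F\mid\mathcal G)\le\mathbb E\sum_{i\notin X_0}w_i\big(1_{i\in S}+1_{i\text{ not large}}+3\kappa\big)\|a_i^T\nabla F\|^2 .\tag{6}$$

We have $\sum_i\|a_i^T\nabla F\|^2\le\|A\|^2\|\nabla F\|^2$. By (5), the event $\Omega^c$ therefore contributes $o(1)$ to (6). On $\Omega$, the asymptotics of $m_i$ give the following bounds, uniformly in $i$:

- $w_i\le(1+o(1))\bar w$ for every $i$;
- $w_i=o(\bar w)$ if $i$ is not large or if $\beta_i>\beta$;
- $w_i\le\big((1-\delta)^{2/\beta-2}+o(1)\big)\bar w$ if $e_i\le(1-\delta)\log n$.

So the second and third terms in (6) contribute $o(\Gamma)\,\mathbb E\|\nabla F\|^2$. Let $\gamma$ be the maximum of $(1-\delta)^{2/\beta-2}$ and the ratios $\|a_i\|^2/\|a\|^2$ over nondominant templates with exponent $\beta$. Then $\gamma<1$, and $w_i\|a_i\|^2\le(\gamma_i+o(1))\Gamma$ on $\Omega$. This bounds the first term as claimed. ∎

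**The lower bound in Theorem 3.2(a).** Take $X_0=\emptyset$. By orthonormality, the sum in Lemma A.2 is at most $\|\nabla F\|^2$. Lemma 1.1 then gives
$$\operatorname{Var}y-\tfrac12\mathcal A\le(1+o(1))\,\mathcal A/\lambda_n+o(1).$$
Since $\lambda_n\to0$, we conclude that
$$\mathcal A(y)\ge(\operatorname{Var}y-o(1))\,\lambda_n\qquad\text{uniformly over }\mathbb E\|y\|^4\le4.\tag{7}$$
The lower bound follows from $\Delta_{\rm GUPA}\ge t\mathcal A$. ∎

## B. Pooled Features are Nearly Gaussian

We need a standard form of Stein's method for local dependence (cf. Rinott & Rotar, 1996).

**Lemma B.1.** *Let $Z_p$ be uniformly bounded random vectors of fixed dimension, indexed by the pixels, with $\mathbb E\|Z_p\|\le Cq$ for some $q\in(0,1]$. Suppose that any two subfamilies separated by more than a fixed distance are independent. Let $V=(nq)^{-1/2}\sum_p(Z_p-\mathbb EZ_p)$, and let $G$ be a centered Gaussian vector with the same covariance.*

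*Then the fourth cumulants of $V$ are $O(1/(nq))$, and for smooth $\varphi$,*
$$|\mathbb E\varphi(V)-\mathbb E\varphi(G)|\le C'(nq)^{-1/2}\sup\|\nabla^3\varphi\| .$$

*Proof.* A joint cumulant of four of the $Z_p$ vanishes unless their positions form a cluster of bounded diameter. There are $O(n)$ such quadruples, and each cumulant is $O(q)$. This proves the first claim.

Put $Y_p=(nq)^{-1/2}(Z_p-\mathbb EZ_p)$. Let $U_p$ and $U_p'$ be the sums of the $Y_{p'}$ within once and twice the dependence range of $p$. Then $Y_p$ is independent of $V-U_p$, and $(Y_p,U_p)$ is independent of $V-U_p'$. The third absolute moments of $Y_p,U_p,U_p'$ are $O(q(nq)^{-3/2})$.

Take $G$ independent of everything else, and let $V_\theta=\sqrt\theta\,V+\sqrt{1-\theta}\,G$. Gaussian integration by parts gives
$$2\frac d{d\theta}\mathbb E\varphi(V_\theta)=\theta^{-1/2}\sum_p\mathbb E\,Y_p^T\nabla\varphi(V_\theta)-\big\langle\operatorname{Cov}V,\mathbb E\nabla^2\varphi(V_\theta)\big\rangle .$$
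In the $p$th term, subtract $Y_p^T\nabla\varphi(V_\theta-\sqrt\theta U_p)$, which has mean zero. Expand the difference using the Hessian at $V_\theta-\sqrt\theta U_p'$, factor the expectation by independence, and move the Hessian back to $V_\theta$. This gives
$$\theta^{-1/2}\,\mathbb E\,Y_p^T\nabla\varphi(V_\theta)=\big\langle\mathbb EY_pU_p^T,\mathbb E\nabla^2\varphi(V_\theta)\big\rangle+O\big(q(nq)^{-3/2}\sup\|\nabla^3\varphi\|\big).$$
Since $\sum_p\mathbb EY_pU_p^T=\operatorname{Cov}V$, the main terms cancel. Integrating over $\theta\in[0,1]$ completes the proof. ∎

## C. The Matched Filter Network

We prove Theorem 3.2(b). Letting $\eta\to0$ then gives the upper bound in (a).

**Tails of the response.** Let $h=a/\|a\|^2$. Ignoring the random shift, the responses of $h$ to the two views at position $p$ are $r_p+\xi_p$ and $r_p+\xi_p'$. Here $\xi_p,\xi_p'$ are independent Gaussians of variance $\nu^2=\sigma^2/\|a\|^2$. The clean response is $r_p=s_p+R_p$, where $s_p$ is the coefficient of $\tau_pa$ and $R_p=\sum_ic_{pi}s_i$ is a finite sum over the other coefficients.

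There is $c<1$ such that $|c_{pi}|\le c$ whenever $\beta_i=\beta$. Indeed, $|\langle\tau_pa,a_i\rangle|\le\|a\|^2$ for such $i$, with equality only if $a_i=\pm\tau_pa$.

Since $|\cdot|^\beta$ is subadditive, $\mathbb Ee^{|R_p|^\beta}\le\prod_i\mathbb Ee^{|c_{pi}s_i|^\beta}<\infty$. Let $f$ and $f_r$ be the densities of $s_p$ and $r_p$. Subadditivity and dominated convergence give
$$\frac{f_r(v)}{f(v)}=\mathbb E\,e^{|v|^\beta-|v-R_p|^\beta}\le C,\qquad\lim_{v\to\infty}\frac{f_r(v)}{f(v)}=1.\tag{8}$$

For $p\ne p'$, every coefficient with exponent $\beta$ enters $(r_p+r_{p'})/2$ with a weight of modulus at most $(1+c)/2$. Choose $\alpha>1$ with $\alpha((1+c)/2)^\beta<1$. Apply Markov's inequality to $\exp(\alpha|\cdot|^\beta)$ of the average of the two noisy responses. For $M>0$ this gives
$$\Pr(r_p+\xi_p\ge M,\ r_{p'}+\xi_{p'}\ge M)\le Ce^{-\alpha M^\beta}.\tag{9}$$
The same bound holds when either noise is replaced by its primed version.

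**The nonlinearity.** The function $e^{v/2}\sin(\pi v/\ell)$ on $[0,\ell]$ has Rayleigh quotient $\frac14+\pi^2/\ell^2$ for the weight $e^{-v}$. (The value $\frac14$ is the spectral gap of the exponential law; see Bobkov & Ledoux, 1997.) Taking $\ell$ large and interpolating, we obtain a nonzero continuous piecewise linear $\psi$, supported in $[0,\ell]$, with
$$\int\psi'^2e^{-v}dv\le\frac{1+\eta}4\int\psi^2e^{-v}dv .$$
Translating $\psi$ does not change this ratio. Let $\Psi$ be the vector of the $K$ translates $\psi(v-k\ell)$, $0\le k<K$, scaled so that
$$\int\Psi\Psi^Te^{-v}dv=I,\qquad\int\|\Psi'\|^2e^{-v}dv\le\frac{K(1+\eta)}4 .$$
Each coordinate of $\Psi$ is a finite linear combination of shifted ReLUs.

Define the threshold $M$, the scale $m$ and the tail probability $q$ by
$$M^\beta=\log n-\sqrt{\log n},\qquad q=\Pr(s_p>M)=m\,f(M).$$
Then $m\sim M^{1-\beta}/\beta$, so $\nu^2/(2m^2)\sim\lambda_n$ and $f(M+mv)/f(M)\to e^{-v}$ locally uniformly. Also $nq\ge e^{\sqrt{\log n}}$ for large $n$. Put
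$$Z_p=\Psi\Big(\frac{r_p+\xi_p-M}m\Big),\qquad V=(nq)^{-1/2}\sum_p(Z_p-\mathbb EZ_p),$$
and define $Z_p',V'$ in the same way from the second view.

**One position.** Drop the subscript $p$. Condition on the noises and substitute $r=M+mv-\xi$. With $J(v)=f_r(M+mv-\xi)/f(M)$, this gives
$$\mathbb EZZ^T=q\,\mathbb E\int\Psi(v)\Psi(v)^TJ(v)\,dv,$$
$$m^2\,\mathbb E\|Z-Z'\|^2=q\,\mathbb E\int m^2\Big\|\Psi(v)-\Psi\Big(v+\frac{\xi'-\xi}m\Big)\Big\|^2J(v)\,dv .$$
By (8), $J(v)\to e^{-v}$. Suppose $m\ge1$. Wherever an integrand is nonzero, $|v|\le K\ell+|\xi-\xi'|$ and one of the noisy responses is at least $M$. There, (8) and subadditivity give $J\le Ce^{|\xi|^\beta+|\xi'|^\beta}$. Since $\Psi$ is Lipschitz, dominated convergence yields
$$\mathbb EZZ^T=q(I+o(1)),\qquad\mathbb E\|Z-Z'\|^2=(1+o(1))\frac{2\nu^2q}{m^2}\int\|\Psi'\|^2e^{-v}dv .$$
The same bound on $J$ gives $\mathbb E\|Z\|=O(q)$.

**Pooling.** Distant positions are independent. For nearby distinct positions, (9) bounds the expected products by $O(e^{-\alpha M^\beta})$, and the products of the means are $O(q^2)$. Both quantities are $o(q/m^2)$. Hence
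$$\operatorname{Cov}V\to I,\qquad\mathbb E\|V-V'\|^2\le(1+\eta+o(1))K\lambda_n .$$
The encoder $y=(K\operatorname{Cov}V)^{-1/2}V$ is a white ReLU CNN with the required alignment loss. By Lemma B.1 it is asymptotically Gaussian and $\mathbb E\|y\|^4\to1+2/K$. It is therefore admissible for large $n$. ∎

## D. The InfoNCE Loss

We prove Theorem 3.2(c).

**The uniformity term.** Wang and Isola state that the uniform law is the unique minimizer of $H$. Here is a short verification. Write
$$e^{-t\|v-v'\|^2}=\int_{\mathbb R^K}b(v,z)\,b(v',z)\,dz,\qquad b(v,z)\propto e^{-2t\|v-z\|^2}.$$
Let $\zeta=\int b(v,\cdot)\,d\mu(v)$, and let $\zeta_0$ be the same function for the uniform law. The number $c_0=\int b(v,z)\zeta_0(z)\,dz$ does not depend on the unit vector $v$, and the uniform law has $H=\log c_0$. Apply Jensen's inequality under the density $b(v,\cdot)\zeta_0/c_0$, and integrate over $\mu$. This gives
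$$H(\mu)\ge\log c_0+\mathrm{KL}\big(\zeta\zeta_0/c_0\,\big\|\,\zeta_0^2/c_0\big).$$
The divergence vanishes only if $\zeta=\zeta_0$. Gaussian convolution is injective, so $\mu$ must then be uniform.

**Upper bound.** Take $y$ from Appendix C, and let $\Pi(v)=v/\|v\|$, defined arbitrarily on the sphere at $v=0$. Let $(G,G')$ be centered Gaussian with the same covariance as $(U,U')=\sqrt K(y(u),y(u'))$. Each of $G,G'$ is standard. Their cross-covariance is $K\operatorname{Cov}F$, whose eigenvalues $\rho_k\in[0,1]$ satisfy $\frac2K\sum_k(1-\rho_k)=\mathcal A(y)$.

Rotate so that the cross-covariance is diagonal, and expand $\Pi$ in Hermite polynomials. Since $1-\prod_k\rho_k^{j_k}\le\sum_kj_k(1-\rho_k)$,
$$\mathbb E\|\Pi(G)-\Pi(G')\|^2\le2\sum_k(1-\rho_k)\,\mathbb E\|\partial_k\Pi(G)\|^2=\frac{K-1}{K-2}\,\mathcal A(y).$$
The equality uses symmetry, $\|\nabla\Pi(v)\|^2=(K-1)/\|v\|^2$, and $\mathbb E\|G\|^{-2}=1/(K-2)$.

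To pass from $G$ to $U$, put $\varepsilon=(nq)^{-1/12}$. Replace $\Pi$ by a smooth map into the unit ball that agrees with $\Pi$ for $\|v\|\ge\varepsilon$ and has $j$th derivatives $O(\varepsilon^{-j})$. Lemma B.1, applied to a bump function, gives
$$\Pr(\|U\|\le\varepsilon)\le\Pr(\|G\|\le2\varepsilon)+O(\varepsilon^3)=O(\varepsilon^3).$$
Applying the lemma to the pair $(U,U')$ and the smoothed map then gives, for smooth $\varphi$,
$$\mathbb E\varphi(\Pi(U),\Pi(U'))=\mathbb E\varphi(\Pi(G),\Pi(G'))+O(\varepsilon^3).$$
The constant depends on $\varphi$ only through its $C^3$ norm on the product of the unit balls.

Use this first for the squared distance. Then use it for $e^{-t\|\cdot-v\|^2}$, uniformly over unit vectors $v$. Since $\Pi(G)$ is uniform, the second application shows that the law of $\Pi(U)$ has $H=\log c_0+O(\varepsilon^3)$. As $\varepsilon^3=o(\lambda_n)$, we obtain
$$\Delta_{\rm NCE}(\Pi\circ y)\le\frac{K-1}{K-2}(1+\eta+o(1))\,t\lambda_n .$$
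Now let $\eta\to0$.

**Lower bound.** By the upper bound, it suffices to consider sequences with $\Delta_{\rm NCE}\to0$. The set of laws on the sphere is weakly compact, and $H$ is continuous with a unique minimizer. So the law of $y$ converges to the uniform law, and $\operatorname{Var}y\to1$. Since $\mathbb E\|y\|^4=1$, inequality (7) gives $\Delta_{\rm NCE}\ge t\mathcal A\ge(1-o(1))t\lambda_n$. ∎

## E. Squaring Networks and Sinusoidal Filters

We prove Theorem 3.3. By Lemma 1.1, it suffices to show that $\operatorname{Var}F\le C\,\mathbb E\|\nabla F\|^2+o(1)$.

**Polynomials.** If $y$ has degree at most two, so does $F$. Each coordinate $\chi$ of $a_i^T\nabla F$ is then an affine function of independent centered variables of bounded kurtosis. Expanding its fourth power gives $\mathbb E\chi^4\le C(\mathbb E\chi^2)^2$. By Cauchy–Schwarz, $\mathbb Ew_i\chi^2\le C\,\mathbb E\chi^2$. Now apply (3) and the bound on $\|A\|$.

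**Sinusoids.** Let $P$ be the orthogonal projection onto the real span of the chosen sinusoids. Its rank $d$ is at most $2n/(\log n)^{2/\beta-1}$. Since $P$ commutes with shifts, $F(x)=F(Px)$, and so $\nabla F=P\nabla F$. The entries of $P$ have modulus at most $d/n$, so $\|Pa_i\|^2\le Cd/n$.

The matrices
$$Q_i=w_i\,1\{e_i\le\log n+\sqrt{\log n}\}\;Pa_ia_i^TP$$
are independent and positive semidefinite. Their operator norms are at most $C\bar wd/n\le C_1/\log n$, and $\|\sum_i\mathbb EQ_i\|\le C_2$.

We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $n\times n$ matrices with $\|Q_i\|\le R$ and $\|\sum_i\mathbb EQ_i\|\le C_2$, it states that
$$\Pr\Big(\Big\|\sum_iQ_i\Big\|\ge v\Big)\le n\,(eC_2/v)^{v/R}\qquad\text{for }v\ge eC_2 .$$
With $R=C_1/\log n$ and $v=\max(e^2C_2,2C_1)$, the right side is at most $1/n$. Outside a negligible event, we therefore have $\sum_iw_i\|a_i^T\nabla F\|^2\le v\|\nabla F\|^2$. Inequalities (3) and (5) finish the proof. ∎

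## F. The Form of Every Optimal Solution

We prove Theorem 3.4. The hypothesis and Lemma 1.1 give
$$\operatorname{Var}F\to1,\qquad\Gamma\,\mathbb E\|\nabla F\|^2\le1+o(1).$$

**Part (b).** Apply Lemma A.2 with $X_0=\emptyset$, first for some ordering and then for its reverse. Call the resulting sets $S_+$ and $S_-$. Let $P_\pm$ project onto the span of the templates indexed by $S_\pm\cap X$. The lemma gives
$$1-o(1)\le\gamma\,\Gamma\,\mathbb E\|\nabla F\|^2+(1-\gamma)\,\Gamma\,\mathbb E\|P_\pm\nabla F\|^2 .$$
Since $\gamma<1$, it follows that
$$\Gamma\,\mathbb E\|\nabla F\|^2\to1,\qquad\Gamma\,\mathbb E\|(I-P_\pm)\nabla F\|^2\to0.\tag{10}$$
The range of $P_+$ lies in that of $P_X$, which proves (b).

For the other two parts, note that the probability of having two extreme indices within any fixed distance is at most $n^{1-2(1-\delta)+o(1)}$. This is negligible because $\delta<1/2$. By (5), we may ignore this event.

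**Part (a).** Apply Lemma A.2 with $X_0=X$, and call the resulting set $S_0$. Outside the negligible event, each $i\in S_0$ has at most one extreme neighbor $j$. The index $i$ is large, and it comes after $j$ in one of the two orderings. So $j$ cannot belong to both $S_+$ and $S_-$.

Hence $\hat a_i$ is orthogonal to the range of $P_+$ or to the range of $P_-$. This also holds if $i$ has no extreme neighbor. Splitting $S_0$ accordingly and using Bessel's inequality,
$$\sum_{i\in S_0}\|\hat a_i^T\nabla F\|^2\le\|(I-P_+)\nabla F\|^2+\|(I-P_-)\nabla F\|^2 .$$
Lemma A.2 and (10) now give $\mathbb E\operatorname{Var}(F\mid\mathcal G)\to0$. Finally, $\mathbb E\|y-F\|^2=\mathcal A/2\to0$ and $\mathbb E[y\mid\mathcal G]=\mathbb E[F\mid\mathcal G]$. This proves (a).

**Part (c).** Fix a lag $v$. Outside the negligible event, each column of $P_+\nabla F$ is a linear combination of copies of $a$ that are too far apart to overlap after a shift by $v$. Therefore
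$$\langle P_+\nabla F,\tau_vP_+\nabla F\rangle=\frac{\langle a,\tau_va\rangle}{\|a\|^2}\,\|P_+\nabla F\|^2 .$$
Together with (5) and (10), this gives
$$\frac{\mathbb E\langle\nabla F,\tau_v\nabla F\rangle}{\mathbb E\|\nabla F\|^2}\to\frac{\langle a,\tau_va\rangle}{\|a\|^2}.$$
The two sides are the Fourier coefficients at $v$ of the two normalized power spectra. Convergence for every $v$ implies weak convergence of these probability measures. ∎
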